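# A Short Proof of the Error Bounds for Volatility Density Estimation by Inverse Realized Laplace Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of Todorov and Tauchen's error bounds for their estimator of the volatility density of a discretely observed jump-diffusion. We work under their moment, mixing, and smoothness conditions, with a piecewise smooth density that has finitely many jumps. The proof has two ingredients. The first is a single identity for the regularization bias, from which both the pointwise and the integrated bounds follow. The second is that the estimator is a sample mean of a bounded Hölder function of the rescaled increments. All of the original pointwise rates are recovered, and the pointwise bias bound is improved for densities that explode at the origin at a polynomial rate. The original integrated rates are recovered for continuous densities. For discontinuous densities they can fail, and we prove the correct replacement.

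KEY WORDS: Bounded variation; High-frequency data; Laplace inversion; Regularization; Stochastic volatility.

## 1. INTRODUCTION

The logarithm of an asset price is commonly modeled as an Itô semimartingale

$$dX_t=\alpha_t\,dt+\sqrt{V_t}\,dW_t+dJ_t. \tag{1}$$

Here the drift $\alpha$ and the spot variance $V>0$ are adapted and càdlàg, $W$ is a Brownian motion, and $J$ is the jump part. The variance is latent and may depend on both $W$ and $J$. When it is stationary, its marginal density $f$ is a natural object to estimate.

Todorov and Tauchen (2012a), henceforth TT, estimate $f$ by applying the regularized Laplace inversion of Kryzhniy (2003) to the realized Laplace transform of Todorov and Tauchen (2012b). Their Theorem 1 bounds the pointwise and integrated errors of this estimator. The only proof we know is the original one. It divides the regularization bias into four terms, subdivides these according to the oscillations of the kernel, and uses a further decomposition for the integrated error. It then divides the error in the Laplace transform into five terms, each bounded as a function of the transform's argument.

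Our argument can be summarized as follows. On the logarithmic scale, regularization is convolution with $\sin(Rt)/(\pi\sinh t)$. Moving a derivative onto the density replaces this kernel by its tail integral, which is small in absolute value. No cancellation then remains to be tracked, and one formula yields every bias bound. For the estimation error, we integrate out the Laplace argument at the start. What remains is the average of one bounded Hölder function, and a single comparison with conditionally Gaussian increments handles the drift, the jumps, and the movement of volatility together.

Several of these ideas have precedents. Integrating against the tail of an oscillating kernel is classical in the Dirichlet–Jordan theory of Fourier series; see Bojanic (1979) for a quantitative version. Van Es, Spreij, and Van Zanten (2003) compare a deconvolution estimator with its counterpart computed from increments with frozen volatility, in a model with no jumps and with $V$ independent of $W$. The logarithmic change of scale is standard in Mellin methods, which Brenner Miguel (2022) applies to volatility densities under the same two restrictions. Li, Todorov, and Tauchen (2016) use regularized Laplace inversion for a different target, the volatility occupation time on a fixed interval. From TT we retain the double integration by parts that gives the decay of the inversion kernel, the martingale and mixing bounds for averages, and the use of negative moments of $V$. None of their intermediate results is assumed.

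Section 2 gives the assumptions and the theorem, and Section 3 concludes. Appendix A contains the proof. Appendix B, which the proof does not use, shows why the jumps of $f$ must be taken into account in the statement.

## 2. MAIN RESULTS

### 2.1 Setup and Definitions

All processes live on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. Below, $\varepsilon$ is a positive constant that may be arbitrarily small.

**Assumption A.**

A1. $\sup_t\mathbb E(\alpha_t^2+V_t^2)<\infty$.

A2. For $s\le t$, we have $\mathbb E(|V_t-V_s|^2\mid\mathcal F_s)\le K_s(t-s)$, where $K_s$ is $\mathcal F_s$-measurable and $\sup_s\mathbb E K_s^{2+\varepsilon}<\infty$. There is a $\beta\in[0,2)$ such that $\mathbb E|J_t-J_s|^p\le C_p(t-s)$ for each $p\in(\beta,2]$.

A3. $V$ is stationary, and its strong mixing coefficients
$$m(t)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(V_s,s\le0),\ B\in\sigma(V_s,s\ge t)\}$$
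are $O(t^{-1-\varepsilon})$ as $t\to\infty$.

This is Assumption A of TT without two conditions that we do not need: the uniform bound on $\mathbb EJ_t^2$ and the representation of $J$ through a random measure.

**Assumption B.** $V_t$ has a density $f$ that is piecewise continuously differentiable on $[0,\infty)$, with $f(0+)$ and $f'(0+)$ allowed to be infinite. The theorem refers to the following two conditions.

B1. For some $q\in[0,5/2)$, $f'(x)=O(x^{-q})$ as $x\to0$. As $x\to\infty$, $f(x)=O(1)$ and $f'(x)=O(x^{-1/2-\varepsilon})$.

B2. $f$ and $f'$ are bounded and $f(0+)=0$. As $x\to\infty$, $f(x)=o(x^{-1-\varepsilon})$ and $f'(x)=o(x^{-2-\varepsilon})$.

These are the conditions of TT, and B2 implies B1. We take "piecewise" to mean that each bounded interval meets finitely many pieces and that $f$ has finitely many jumps in all. TT do not define the word; if infinitely many jumps are admitted, their pointwise bias bound is false (Appendix B). We write $\widetilde f(x)=\{f(x-)+f(x+)\}/2$.

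The process $X$ is observed at times $t_j=j/n$ for $j=0,\dots,N$, where $N=nT$. With $Y_j=\sqrt n\,(X_{t_j}-X_{t_{j-1}})$, the Laplace transform of $V_t$ and its realized version are

$$\mathcal L(u)=\mathbb Ee^{-uV_t},\qquad \widehat{\mathcal L}(u)=\frac1N\sum_{j=1}^N\cos\big(\sqrt{2u}\,Y_j\big). \tag{2}$$

For a regularization parameter $R>0$, Kryzhniy's kernel is

$$\Pi(R,z)=\frac{4}{\sqrt2\,\pi^2}\int_0^\infty\frac{\sqrt s\,\big[\sinh(\frac{\pi R}2)\cos(R\log s)+\cosh(\frac{\pi R}2)\sin(R\log s)\big]}{1+s^2}\,\sin(zs)\,ds. \tag{3}$$

For $x>0$, the regularized density and its estimator are

$$f_R(x)=\int_0^\infty\mathcal L(u)\Pi(R,xu)\,du,\qquad \widehat f_R(x)=\int_0^\infty\widehat{\mathcal L}(u)\Pi(R,xu)\,du. \tag{4}$$

A version damped near the origin is

$$\widetilde f_R(x)=\chi(R^2x)\widehat f_R(x),\qquad \chi(u)=u\wedge1. \tag{5}$$

### 2.2 Error Bounds for the Inversion

**Theorem 1.** Suppose that Assumptions A and B hold. Fix $\iota>0$, put $\Lambda=R^2e^{\pi R/2}$, and let $n,T,R\to\infty$.

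(a) Under B1, for each fixed $x>0$,

$$\big(f_R(x)-\widetilde f(x)\big)^2=O\big(R^{-2}\log^2R\big), \tag{6}$$

$$\mathbb E\big(\widehat f_R(x)-f_R(x)\big)=O\Big(\Lambda\, n^{-\min\{1/4,\ (1-\beta/2)/(\beta\vee1)\}+\iota}\Big), \tag{7}$$

$$\mathbb E\big(\widehat f_R(x)-f_R(x)\big)^2=O\Big(\Lambda^2\big(T^{-1}+n^{-\min\{1/2,\ 1-\beta/2\}+\iota}\big)\Big). \tag{8}$$

(b) Under B2, let $D_R=R^{-2}\log^2R$ if $f$ is continuous, and $D_R=R^{-1}$ otherwise. For every bounded $w\ge0$ with $w(x)=o(x^2)$ as $x\to0$,

$$\mathbb E\int_0^\infty w(x)\big(\widehat f_R(x)-\widetilde f(x)\big)^2dx=O\Big(D_R\vee\Lambda^2\big(T^{-1}+n^{-1+\beta/2+\iota}\big)\Big). \tag{9}$$

Moreover,

$$\mathbb E\int_0^\infty\big(\widetilde f_R(x)-\widetilde f(x)\big)^2dx=O\Big(D_R\vee R^4\Lambda^2\big(T^{-1}+n^{-1+\beta/2+\iota}\big)\Big). \tag{10}$$

Bound (6) implies Equation (10) of TT, whose rate is $R^{-2\min\{(5-2q)/3,\,1\}}\log^2R$, and is strictly better when $q>1$. Bounds (7) and (8) are their Equation (11), because $(1-\beta/2)/(\beta\vee1)=(1/\beta)\wedge1-(\beta\wedge1)/2$.

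For continuous $f$, (9) and (10) are their Equations (12) and (14). If the boundedness of $f'$ in B2 is read as including differentiability on all of $(0,\infty)$, then continuity is automatic and part (b) is exactly their statement. If B2 is read piecewise, their statement is false, and $R^{-1}$ is the best general rate for discontinuous $f$ (Appendix B). Theorem 1 covers both readings.

## 3. CONCLUSION

The error bounds for the inverse realized Laplace transform rest on two properties of the inversion kernel. Its Laplace transform has a small tail integral on the logarithmic scale, and this controls the regularization bias. The kernel itself decays like $z^{-3/2}$, so the estimator is the average of a bounded Hölder function, and this controls the estimation error. The first property also shows how discontinuities of the density affect the integrated error.

## APPENDIX A: PROOF OF THEOREM 1

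We take $R\ge2$ and $n,T\ge1$. The constant $C$ may change from line to line but does not depend on $R$, $n$, $T$, $j$, or $x$. We use two table integrals (Gradshteyn and Ryzhik 2007, 3.241.2 and 3.981.1):

$$\int_0^\infty\frac{s^\lambda\,ds}{1+s^2}=\frac{\pi}{2\cos(\pi\lambda/2)}\quad(|\operatorname{Re}\lambda|<1),\qquad \int_0^\infty\frac{\sin(Rt)}{\sinh t}\,dt=\frac\pi2\tanh\frac{\pi R}2.$$

We also use the covariance inequality of Ibragimov (1962): if $g$ is measurable and $|g|\le M$, then $|\operatorname{Cov}(g(V_s),g(V_{s+t}))|\le4M^2m(t)$.

### A.1 The Kernel

Put $\lambda=-\frac12+iR$ and $\varphi(s)=s^{\lambda+1}/(1+s^2)$. Since $\sqrt2\cos(\pi\lambda/2)=\cosh(\pi R/2)+i\sinh(\pi R/2)$, definition (3) reads

$$\Pi(R,z)=\frac4{\pi^2}\operatorname{Im}\Big[\cos(\pi\lambda/2)\int_0^\infty\varphi(s)\sin(zs)\,ds\Big].$$

For $l=0,1,2$ we have $|\varphi^{(l)}(s)|\le CR^ls^{1/2-l}/(1+s^2)$. The last integral is therefore bounded by $C$. After two integrations by parts, whose boundary terms vanish, it is also bounded by

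$$z^{-2}\int_0^\infty|\varphi''(s)\sin(zs)|\,ds\le CR^2z^{-2}\int_0^\infty s^{-3/2}|\sin(zs)|\,ds=CR^2z^{-3/2}.$$

Hence

$$|\Pi(R,z)|\le C\Lambda(1+z)^{-3/2}. \tag{A.1}$$

Next we verify Kryzhniy's formula for the Laplace transform of $\Pi$. Let $\rho=y/x\ne1$. We have $\int_0^\infty e^{-uy}\sin(xus)\,du=s/\{x(s^2+\rho^2)\}$, and partial fractions give

$$\int_0^\infty\frac{s\varphi(s)}{s^2+\rho^2}\,ds=\frac1{\rho^2-1}\int_0^\infty s^\lambda\Big(\frac{\rho^2}{s^2+\rho^2}-\frac1{s^2+1}\Big)ds=\frac{\rho^{\lambda+1}-1}{\rho^2-1}\cdot\frac{\pi}{2\cos(\pi\lambda/2)}.$$

By Fubini's theorem,

$$\int_0^\infty e^{-uy}\Pi(R,xu)\,du=\frac{2\sqrt\rho\,\sin(R\log\rho)}{\pi x(\rho^2-1)}=\frac{k(\log(y/x))}{\sqrt{xy}},\qquad k(t)=\frac{\sin(Rt)}{\pi\sinh t}. \tag{A.2}$$

### A.2 The Deterministic Bias

Set $G(z)=e^{z/2}f(e^z)$, and define $G_R$ and $\widetilde G$ from $f_R$ and $\widetilde f$ in the same way. This transformation is an isometry from $L^2(0,\infty)$ to $L^2(\mathbb R)$. Integrating (A.2) against $f(y)\,dy$, which (A.1) permits, gives

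$$G_R(z)=\int_{\mathbb R}G(z+t)k(t)\,dt.$$

The Stieltjes measure $dG$ consists of finitely many atoms and the locally bounded density

$$G'(v)=e^{v/2}\big\{\tfrac12f(y)+yf'(y)\big\},\qquad y=e^v.$$

In B1 we may assume $q>1$ and $\varepsilon\le1/2$, so that $f(y)=O(y^{1-q})$ near zero. Then $G'(v)$ is $O(e^{(3/2-q)v})$ as $v\to-\infty$ and $O(e^{(1-\varepsilon)v})$ as $v\to\infty$. Because $q<5/2$,

$$\int_{\mathbb R}e^{-|v|}\,|dG|(v)<\infty. \tag{A.3}$$

For $t\ge0$, let $S(t)=\int_t^\infty k(s)\,ds$, and put $\tau=2S(0)=\tanh(\pi R/2)=1+O(e^{-\pi R})$. Cut the integral $S(t)$ at the zeros of $k$. The pieces alternate in sign and, from the second onward, decrease in absolute value. So $|S(t)|$ is at most the larger of the absolute values of the first two pieces. Each piece has length at most $\pi/R$, and $\pi|k(s)|\le\min\{R,1/\sinh s\}$. Thus

$$|S(t)|\le\sigma(t):=\min\Big\{1,\frac1{R\sinh|t|}\Big\},\qquad \int_{\mathbb R}\sigma\le\frac{C\log R}R,\qquad\int_{\mathbb R}\sigma^2\le\frac CR. \tag{A.4}$$

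The two integral bounds follow from $\sigma(t)\le\min\{1,1/(R|t|)\}$, together with $\sigma(t)\le Ce^{-|t|}/R$ for $|t|\ge1$.

Since $k$ is even,

$$G_R(z)-\tau\widetilde G(z)=\int_0^\infty k(t)\big[G(z+t)-G(z+)+G(z-t)-G(z-)\big]dt.$$

Write each of the two differences as an integral of $dG$ and exchange the order of integration. This is allowed by (A.3) and the bound $|k(t)|\le CRe^{-|t|}$. We obtain the identity

$$G_R(z)-\tau\widetilde G(z)=\int_{v\ne z}\operatorname{sgn}(v-z)\,S(|v-z|)\,dG(v). \tag{A.5}$$

*Pointwise bound.* Fix $z=\log x$, and choose $d>0$ so that $dG$ has no atom in $0<|v-z|\le d$. On that set $G'$ is bounded, so by (A.4) its contribution to (A.5) is $O(R^{-1}\log R)$. For $|v-z|>d$ we have $\sigma(v-z)\le C_{z,d}\,e^{-|v|}/R$, so by (A.3) the rest contributes $O(R^{-1})$. This proves (6).

*Integrated bound.* Under B2, both $f(y)$ and $yf'(y)$ are square integrable, so $G,G'\in L^2(\mathbb R)$. Young's inequality for convolutions, applied to (A.5), gives

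$$\|G_R-\tau G\|_{L^2}\le\|\sigma\|_{L^1}\|G'\|_{L^2}+\|\sigma\|_{L^2}\sum_v|G(v+)-G(v-)|.$$

The sum vanishes when $f$ is continuous. By (A.4) and the isometry,

$$\int_0^\infty(f_R-f)^2\,dx\le CD_R. \tag{A.6}$$

### A.3 The Estimation Error

By (2) and (4),

$$\widehat f_R(x)=\frac1N\sum_{j=1}^NH_x(Y_j),\qquad H_x(y)=\int_0^\infty\cos\big(\sqrt{2u}\,y\big)\Pi(R,xu)\,du.$$

Fix $\theta\in(0,1)$. We have $|\cos(\sqrt{2u}\,y)-\cos(\sqrt{2u}\,y')|\le2u^{\theta/2}|y-y'|^\theta$, and $u^{\theta/2}(1+u)^{-3/2}$ is integrable. Hence (A.1) gives

$$|H_x|\le M_x,\qquad|H_x(y)-H_x(y')|\le M_x\big(|y-y'|\wedge1\big)^\theta,\qquad M_x=C\Lambda\big(x^{-1}+x^{-1-\theta/2}\big). \tag{A.7}$$

Let $Z_j=\sqrt{nV_{t_{j-1}}}\,(W_{t_j}-W_{t_{j-1}})$, and write $\widehat f_R(x)-f_R(x)=U_1+U_2$ with

$$U_1=\frac1N\sum_{j=1}^N\big[H_x(Z_j)-f_R(x)\big],\qquad U_2=\frac1N\sum_{j=1}^N\big[H_x(Y_j)-H_x(Z_j)\big].$$

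*The term $U_1$.* Given $\mathcal F_{t_{j-1}}$, the variable $Z_j$ is centered normal with variance $V_{t_{j-1}}$. Therefore

$$\mathbb E\big(H_x(Z_j)\mid\mathcal F_{t_{j-1}}\big)=g(V_{t_{j-1}}),\qquad g(v)=\int_0^\infty e^{-uv}\Pi(R,xu)\,du,$$

where $|g|\le M_x$ and $\mathbb Eg(V_0)=f_R(x)$. So $U_1$ is an average of martingale differences bounded by $2M_x$, plus the centered average of the $g(V_{t_{j-1}})$. Since $m$ is nonincreasing and integrable, $\sum_{l\ge1}m(l/n)\le Cn$. The covariance inequality now yields

$$\mathbb EU_1=0,\qquad\mathbb EU_1^2\le\frac{CM_x^2}N\Big(1+\sum_{l\ge1}m(l/n)\Big)\le\frac{CM_x^2}T. \tag{A.8}$$

*The term $U_2$.* For $0\le t-s\le1$,

$$\mathbb E\big(\sqrt{V_t}-\sqrt{V_s}\big)^2\le C(t-s)^\gamma,\qquad\gamma=\tfrac12\text{ under B1},\quad\gamma=1\text{ under B2}. \tag{A.9}$$

The first case follows from A2 and $(\sqrt{V_t}-\sqrt{V_s})^2\le|V_t-V_s|$. For the second, $(\sqrt{V_t}-\sqrt{V_s})^2\le(V_t-V_s)^2/V_s$, whose expectation is at most $(t-s)\,\mathbb E(K_s/V_s)$. Under B2, $f(y)\le Cy$ near zero, so $1/V_s$ has finite moments of every order below $2$. Hölder's inequality with exponents $2+\varepsilon$ and $(2+\varepsilon)/(1+\varepsilon)<2$ then gives $\mathbb E(K_s/V_s)\le C$.

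Now

$$Y_j-Z_j=\sqrt n\int_{t_{j-1}}^{t_j}\alpha_s\,ds+\sqrt n\int_{t_{j-1}}^{t_j}\big(\sqrt{V_s}-\sqrt{V_{t_{j-1}}}\big)dW_s+\eta_j,\qquad\eta_j=\sqrt n\,(J_{t_j}-J_{t_{j-1}}).$$

Write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$, with $r\in\{1,2\}$. By A1, the Itô isometry, and (A.9), the first two terms have norm at most $Cn^{-\gamma/2}$. For the third, A2 gives, for any $p\in(\beta,2)$,

$$\big\||\eta_j|\wedge1\big\|_r\le\big\||\eta_j|\wedge1\big\|_{p\vee r}\le\big(\mathbb E|\eta_j|^p\big)^{1/(p\vee r)}\le Cn^{-(1-p/2)/(p\vee r)}.$$

By (A.7) and Jensen's inequality,

$$\|U_2\|_r\le M_x\max_j\big\||Y_j-Z_j|\wedge1\big\|_r^\theta\le CM_x\,n^{-\theta\min\{\gamma/2,\ (1-p/2)/(p\vee r)\}}.$$

Choosing $\theta$ close enough to $1$ and $p$ close enough to $\beta$, we get

$$\|U_2\|_r\le CM_x\,n^{-\min\{\gamma/2,\ (1-\beta/2)/(\beta\vee r)\}+\iota/2},\qquad r=1,2. \tag{A.10}$$

### A.4 Completion of the Proof

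With $\gamma=1/2$, (A.8) and (A.10) give (7) for $r=1$ and (8) for $r=2$. With $\gamma=1$ and $r=2$, they give

$$\mathbb E\big(\widehat f_R(x)-f_R(x)\big)^2\le CM_x^2\big(T^{-1}+n^{-1+\beta/2+\iota}\big). \tag{A.11}$$

Since $\theta<1$, we have $\int_0^\infty(x^2\wedge1)M_x^2\,dx\le C\Lambda^2$. The weight satisfies $w(x)\le C(x^2\wedge1)$, and $\widetilde f=f$ almost everywhere, so (9) follows from (A.6) and (A.11).

Finally, with $\chi$ evaluated at $R^2x$,

$$\widetilde f_R-f=\chi\,(\widehat f_R-f_R)+\chi\,(f_R-f)-(1-\chi)f.$$

The first term is handled by (A.11) and $\chi(R^2x)^2\le R^4(x^2\wedge1)$, and the second by (A.6). The third is bounded and vanishes for $x\ge R^{-2}$, so its square integrates to $O(R^{-2})$. This proves (10). $\square$

## APPENDIX B: JUMPS IN THE DENSITY

Any density with finite moments of all orders can occur in the model. Let $V$ be redrawn from that density at the points of a unit-rate Poisson process, independently of $W$, and take $\alpha=J=0$. Then $m(t)\le e^{-t}$, and Assumption A holds with $\beta=0$ and $K_s=2V_s^2+2\mathbb EV_0^2$.

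*One jump forces the rate $R^{-1}$.* The density $f(y)=2y\,1_{\{y<1\}}$ satisfies B2 piecewise. Here $G'$ is bounded and $dG$ has an atom of mass $-2$ at zero. For $0<z<1/R$ we have $G(z)=0$, and (A.4), (A.5), and $|k|\le R/\pi$ give

$$G_R(z)=2S(z)+O(R^{-1}\log R)\ge\tau-2/\pi-O(R^{-1}\log R),$$

uniformly in $z$. The right side exceeds $1/4$ for large $R$, so $\int_1^2(f_R-f)^2dx\ge1/(16R)$.

Take $w(x)=x^3\wedge1$ and $n=T=\lceil e^{10R}\rceil$. By (A.11), the estimation error on $[1,2]$ is exponentially small in $R$. The left sides of (9) and (10) are therefore at least a positive multiple of $R^{-1}$, whereas the bounds stated by TT would be $O(R^{-2}\log^2R)$.

*Infinitely many jumps destroy the pointwise rate.* For a sequence $R_l\to\infty$, let

$$f=c\sum_{l\ge2}\frac{1_{E_l}}{l!},\qquad E_l=\{y\in[l,l+1]:\sin(R_l\log y)>0\},$$

where $c\ge1$ is the normalizing constant. The growth conditions of B1 hold with $q=0$, and $\widetilde f(1)=0$. By (A.2),

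$$f_R(1)=\frac{2c}\pi\sum_{l\ge2}\frac1{l!}\int_{E_l}\frac{\sqrt y\,\sin(R\log y)}{y^2-1}\,dy.$$

Evaluate this at $R=R_l$. If $R_l$ is large enough, the $l$th summand is at least a fixed positive multiple of $l^{-3/2}/l!$. The later summands total $O(l^{-3/2}/(l+1)!)$. The earlier ones tend to zero as $R_l\to\infty$, by the Riemann–Lebesgue lemma. Choosing the $R_l$ successively and large enough gives $f_{R_l}(1)\ge R_l^{-1/2}$ for all large $l$. This is incompatible with (6) and with Equation (10) of TT.

## REFERENCES

Bojanic, R. (1979), "An Estimate of the Rate of Convergence for Fourier Series of Functions of Bounded Variation," *Publications de l'Institut Mathématique* (N.S.), 26(40), 57–60.

Brenner Miguel, S. (2022), "Volatility Density Estimation by Multiplicative Deconvolution," arXiv:2210.00054.

Gradshteyn, I. S., and Ryzhik, I. M. (2007), *Table of Integrals, Series, and Products* (7th ed.), Amsterdam: Academic Press.

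Ibragimov, I. A. (1962), "Some Limit Theorems for Stationary Processes," *Theory of Probability and Its Applications*, 7, 349–382.

Kryzhniy, V. (2003), "Direct Regularization of the Inversion of Real-Valued Laplace Transforms," *Inverse Problems*, 19, 573–583.

Li, J., Todorov, V., and Tauchen, G. (2016), "Estimating the Volatility Occupation Time via Regularized Laplace Inversion," *Econometric Theory*, 32, 1253–1288.

Todorov, V., and Tauchen, G. (2012a), "Inverse Realized Laplace Transforms for Nonparametric Volatility Density Estimation in Jump-Diffusions," *Journal of the American Statistical Association*, 107, 622–635.

——— (2012b), "The Realized Laplace Transform of Volatility," *Econometrica*, 80, 1105–1127.

Van Es, B., Spreij, P., and Van Zanten, H. (2003), "Nonparametric Volatility Density Estimation," *Bernoulli*, 9, 451–465.
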